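# On gauge freedom, convexity and Lipschitz denoisers in diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model stays exact when its score is modified by a vector field that is divergence-free with respect to the noised density. From this gauge freedom, Horvat and Pfister concluded that exact models need not be conservative. We ask how much is gained by dropping conservativity, and we measure the gain by the Lipschitz constant of the denoiser at noise level $\sigma$. For the conservative model, this constant is of order $\sigma^{-2}$ whenever the support of the data is not convex. We prove three results. Firstly, we characterize the supports on which a gauge always does better: no point outside the support may lie in the affine hull of its nearest points. Secondly, for data with a random scale, we construct exact models whose Lipschitz constant is *bounded* as $\sigma\to0$ if the directions of the data form a manifold or a finite set, and is $O(\sigma^{-2/3})$ on bounded sets for every doubling law of directions. Finally, we prove lower bounds that hold in every gauge: the exponent $2/3$ is optimal, and the order $\sigma^{-2}$ cannot be improved on closed manifolds.

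## 1 Introduction

Diffusion models turn noise into data by integrating a vector field, which is usually parametrized by a denoiser. The Lipschitz constant of this denoiser controls the stiffness of the sampling equation and its sensitivity to perturbations. At small noise, the optimal denoiser is close to the nearest-point projection onto the support of the data. This projection is discontinuous unless the support is convex, so the Lipschitz constant diverges.

The optimal denoiser is not the only exact one. Horvat & Pfister (2024) identified a *gauge freedom*: adding a field $r$ with $\nabla\cdot(pr)=0$ to the score $\nabla\log p$ changes neither the marginals nor the likelihoods. They showed that the true score is the only square-integrable conservative member of this class. Their non-conservative example is a rotation of a Gaussian, which shows that conservativity is not needed. It leaves open whether a non-conservative model can avoid the singularity of the conservative one.

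We show that it can, and we determine the limits of this improvement. The table lists the order of the smallest Lipschitz constant of an exact denoiser on a fixed large ball, as $\sigma\to0$.

| Non-convex support | Conservative | Best gauge |
|---|---|---|
| Cone over a manifold or a finite set | $\sigma^{-2}$ | $O(1)$ |
| Cone with a doubling law of directions | $\sigma^{-2}$ | $O(\sigma^{-2/3})$, sharp |
| No outside point in the affine hull of its nearest points | $\sigma^{-2}$ | $o(\sigma^{-2})$ |
| Any other support | $\sigma^{-2}$ | $\sigma^{-2}$ for some data law |
| Closed manifold, or finite set | $\sigma^{-2}$ | $\sigma^{-2}$ for every data law |

There are two messages.

1. Conservativity can be costly. On a non-convex cone, an exact denoiser can be conservative or uniformly Lipschitz, but not both.
2. Whether the cost can be avoided depends on the geometry of the support. For spheres and tori it cannot.

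Earlier regularity results concern the true score. De Bortoli (2022) showed that a uniformly Lipschitz denoiser turns exponential convergence bounds into polynomial ones. He also showed, under smoothness assumptions, that this hypothesis forces the support to be convex. Mooney et al. (2024) proved, for smooth supports, that the Jacobian of the denoiser stays bounded at almost every fixed point. They also gave a non-convex example with growth of order $\sigma^{-2}$. Stéphanovitch (2026) derives Lipschitz estimates for the canonical velocity field. The middle column of the table is thus essentially known, and our contribution is the last column.

The gauge freedom has been used to analyze score errors (Khelifa et al., 2026), to design generative models (Pao-Huang et al., 2026), and to reduce the error of a fixed solver (Obzherin & Khrulkov, 2026; Hines, 2026). We are not aware of earlier work on the blow-up rate of the Lipschitz constant minimized over all gauges.

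The closest idea comes from statistical physics. Graham & Tél (1985) found that a smooth non-gradient drift can have a non-differentiable potential in the weak-noise limit. We solve an inverse problem, in which the singular potential is prescribed by the data and a regular drift is sought. Three of our tools are classical: antisymmetric potentials for density-preserving fields (see Ma et al., 2015), the homotopy formula behind the Poincaré lemma, and gradient-like fields for distance functions (Grove & Shiohama, 1977).

## 2 Notations and background

Let $\mu$ be a probability measure on $\mathbb R^D$ with support $K$. We write $\delta(x)$ for the distance from $x$ to $K$, and $\Gamma(x)$ for the set of points of $K$ nearest to $x$. Balls are closed, and $\|\cdot\|$ is the operator norm.

For $0<\sigma\le1$, let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ and let $p=p_\sigma=\mu*\gamma_\sigma$. Posterior averages given the noisy point $x$ are denoted by
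$$\langle f\rangle=\frac1{p(x)}\int f(x,y)\,\gamma_\sigma(x-y)\,\mu(dy).$$
We set
$$h_0=\langle y\rangle,\qquad m=h_0-x=\sigma^2\nabla\log p,\qquad Q=\langle|y-x|^2\rangle .$$
Differentiating under the integral gives
$$\nabla\langle f\rangle=\langle\nabla_xf\rangle+\sigma^{-2}\operatorname{Cov}(f,y),\qquad \nabla h_0=\sigma^{-2}\operatorname{Cov}(y,y).\tag{1}$$
Each of $\delta^2$, $|m|^2$ and $\operatorname{tr}\operatorname{Cov}(y,y)$ is at most $Q$. Moreover, $|\operatorname{Cov}(f,y)|^2\le\langle f^2\rangle Q$.

**Sampling:** A diffusion model $s_\theta$ has the denoiser $h=x+\sigma^2s_\theta$. It generates samples by solving
$$\frac{dx}{d\sigma}=\frac{x-h(x,\sigma)}{\sigma}\tag{2}$$
towards small $\sigma$. The true score corresponds to $h=h_0$.

**Exact models:** We call a $C^1$ denoiser $h$ *exact* if it satisfies the gauge freedom condition
$$\nabla\cdot\big(p\,(h-h_0)\big)=0 .$$
Equivalently, $p_\sigma$ solves the continuity equation of (2). If $h$ is exact and conservative, and $h-h_0\in L^2(p)$, then $h=h_0$ (Horvat & Pfister, 2024, theorem 1).

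For any $C^1$ field $g$, we define the residual
$$\mathcal E[g]:=\frac{\sigma^2}{p}\nabla\cdot\big(p\,(g-h_0)\big)=\sigma^2\nabla\cdot g+\big\langle(g-y)\cdot(y-x)\big\rangle=\sigma^2\nabla\cdot g+(g-x)\cdot m-Q.\tag{3}$$
Thus $h$ is exact if and only if $\mathcal E[h]=0$.

**Lipschitz constants:** For a ball $B$, we compare
$$L_B^0(\sigma)=\sup_B\|\nabla h_0\|\qquad\text{and}\qquad L_B(\sigma)=\inf_{h\text{ exact}}\ \sup_B\|\nabla h\| .$$
By (1) and lemma 1 in the appendix, $L_B\le L^0_B=O(\sigma^{-2})$ for all data.

## 3 Gauge freedom replaces convexity by a weaker condition

As $\sigma\to0$, the posterior concentrates on $\Gamma(x)$. If $\sigma^2\nabla\cdot h$ is negligible, equation (3) suggests the requirement
$$(h(x)-y)\cdot(y-x)=0\qquad\text{for all }y\in\Gamma(x).\tag{4}$$
So the denoiser does not have to return a nearest point. It only has to return a point on each of the hyperplanes that touch the ball $B(x,\delta(x))$ at the nearest points. If these hyperplanes meet, the denoiser has no reason to jump.

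Equation (4) says that $(h(x)-x)\cdot(y-x)=\delta(x)^2$ on $\Gamma(x)$. For $x\notin K$, it therefore has a solution if and only if $x$ is not in the affine hull of $\Gamma(x)$. The next theorem shows that this is the exact criterion.

**Theorem 1.** *Let $K\subset\mathbb R^D$ be closed and non-empty.*

*(a) Let $\mu$ have support $K$. If $K$ is convex, then $L^0_B=o(\sigma^{-2})$ for every ball $B$. Otherwise there are a ball $B$ and $c>0$ such that $L_B^0\ge c\sigma^{-2}$ for all small $\sigma$.*

*(b) Suppose that*
$$x\notin\operatorname{aff}\Gamma(x)\qquad\text{for all }x\notin K.\tag{5}$$
*Then $L_B=o(\sigma^{-2})$ for every $\mu$ with support $K$ and every ball $B$.*

*(c) If (5) fails, there are a law $\mu$ with support $K$, a ball $B$ and $c>0$ such that $L_B\ge c\sigma^{-2}$ for all small $\sigma$.*

Part (a) is included for comparison. Part (b) assumes no regularity of $K$ or $\mu$.

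Condition (5) is strictly weaker than convexity. For the parabola $\{(t,t^2)\}$, the only points with several nearest points are $(0,t^2+\frac12)$ with $t\ne0$. Their nearest points are $(\pm t,t^2)$, so (5) holds. It also holds for every closed cone, convex or not, because the apex $h(x)=0$ solves (4). It fails for a circular arc, at the center of the circle.

## 4 Exact denoisers on cones can be uniformly Lipschitz

On cones we obtain rates. Let $\mu$ be the law of
$$GX,\qquad X\sim\nu,\qquad \log G\ \text{ with density }\ \tfrac\beta2e^{-\beta|s|},\tag{6}$$
where $G$ and $X$ are independent and $\nu$ has support $S$ in the unit sphere. One may think of normalized images with a random contrast. The rate $\beta>0$ is arbitrary, so $G$ may be as concentrated near $1$ as desired. The support $K$ is the cone over $S$.

We assume that $\nu$ is *doubling*:
$$\nu(B(\omega,\lambda t))\le C_0\lambda^d\,\nu(B(\omega,t))\qquad(\omega\in S,\ t>0,\ \lambda\ge1).\tag{7}$$
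This covers empirical measures, densities bounded above and below on compact manifolds, and the Cantor measure.

We call $S$ *smooth* if it is a finite disjoint union of compact $C^2$ submanifolds without boundary, where points are allowed. By Taylor's theorem and compactness, there is then a $\kappa\in(0,1]$ such that
$$\operatorname{dist}(y-\omega,T_\omega K)\le|y-\omega|^2/\kappa\qquad(\omega\in S,\ y\in K).\tag{8}$$

**Theorem 2.** *Assume (6) and (7).*

*(a) There are exact denoisers $h(\cdot,\sigma)$ such that*
$$\|\nabla h(x,\sigma)\|\le C\Big(D+(|x|/\sigma)^{2/3}\Big)\qquad\text{for all }x\in\mathbb R^D,\ 0<\sigma\le1 .$$

*(b) If $S$ is smooth, there are exact denoisers such that*
$$\|\nabla h(x,\sigma)\|\le CD\qquad\text{for all }x\in\mathbb R^D,\ 0<\sigma\le1 .$$

*The constant $C$ depends only on $\beta,C_0,d$ and, in (b), on $\kappa$. In both cases, $h$ is smooth in $(x,\sigma)$, $|h|\le C(\sigma+|x|)$, $h-h_0\in L^2(p)$, and $h=h_0$ within distance $\sigma\sqrt{2D}$ of $K$.*

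The denoiser is given by an explicit formula. Near the data it is the posterior mean, and far from the data it returns approximately the apex. An antisymmetric potential joins the two regimes while keeping exactness.

To see where $2/3$ comes from, take $|x|$ of order one and switch regimes at distance $\ell$ from $K$. The posterior mean then contributes $\ell^2/\sigma^2$ to the Lipschitz constant, and the switch contributes $1/\ell$. These balance at $\ell=\sigma^{2/3}$. If $S$ is smooth, the posterior mean stays regular up to a distance of order one, and the switch can be postponed until there.

**Corollary 1.** *Assume (6) and (7), with $S$ smooth and $K$ not convex. The conservative exact denoiser has Lipschitz constant at least $c\sigma^{-2}$ on a fixed ball, for all small $\sigma$. A non-conservative exact denoiser has Lipschitz constant at most $CD$ on all of $\mathbb R^D$. The Jacobian $Y$ of its sampling map from $\sigma_1\le1$ to $\sigma_0<\sigma_1$ satisfies*
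$$\max\big(\|Y\|,\|Y^{-1}\|\big)\le(\sigma_1/\sigma_0)^{CD+1}\quad\text{at every point.}$$

This follows from theorems 1(a) and 2(b), and from Grönwall's inequality applied to (2). The two models coincide near $K$. In particular, they have the same Jacobian on the data and give the same local information there.

**Remark 1.** The radial law in (6) is not essential for bounds on balls. For example, let $\mu$ be a finite mixture of centered Gaussians of a common rank. Then $L_B=O(\sigma^{-2/3})$, and $L_B=O(1)$ if their subspaces meet pairwise only at the origin. We verify this at the end of appendix B.

## 5 Lower bounds that hold in every gauge

The balance $\ell=\sigma^{2/3}$ might be a feature of our construction only. We show that no other gauge avoids it. We also show that topology alone can exclude any gain in the rate, whatever the data law.

**Theorem 3.**

*(a) Let $D=2$, and let $\nu$ be the image of the middle-thirds Cantor measure on $[0,1]$ under $\varphi\mapsto(\cos\varphi,\sin\varphi)$. For the law (6) and $B=B(0,3)$, there are $c,C>0$ such that, for all small $\sigma$,*
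$$c\,\sigma^{-2/3}\le L_B(\sigma)\le C\sigma^{-2/3}.$$

*(b) Let $K$ be a compact, non-contractible retract of one of its neighborhoods. For every $\mu$ with support $K$ and every ball $B\supset K$, there is $c>0$ such that $L_B(\sigma)\ge c\sigma^{-2}$ for all small $\sigma$.*

For (a), consider a thin bundle of rays between two gaps of the Cantor set. In a gap, exactness forces the radial component of $h$ to be almost zero. A small Lipschitz constant carries this property into the bundle, where it contradicts the conservation of mass.

For (b), the topology forces $p$ to have a critical point away from $K$. At a critical point, equation (3) fixes $\nabla\cdot h$ independently of the gauge. Part (b) applies to every closed smooth submanifold of positive dimension, including the spheres and tori used by Horvat & Pfister (2024). It also applies to every finite set with at least two points.

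## 6 Discussion

We have measured what the gauge freedom can do for the regularity of exact diffusion models. The known link between Lipschitz denoisers and convex supports relies on conservativity. Without that constraint, condition (5) decides whether the order $\sigma^{-2}$ can be beaten for all laws on a given support. On smooth cones, the singularity disappears altogether.

Our results concern exact models and worst-case Lipschitz constants. The region where the true denoiser is steep usually has small probability, so they do not imply that approximate conservative models sample poorly. We do not know whether the factor $D$ in theorem 2 is necessary, nor the optimal rate for a general support satisfying (5). Since score matching penalizes the gauge term, learning the denoisers of theorem 2 would also require a different objective.

## A Proof of theorem 1

We need two lemmas. The first is a standard form of Laplace's principle.

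**Lemma 1.** *Let $U$ be compact. Then $\sigma^2\log p\to-\delta^2/2$ uniformly on $U$. If $f(x,y)$ is continuous and bounded in absolute value by a polynomial in $|y|$ for $x\in U$, then*
$$\limsup_{\sigma\to0}\ \sup_U\,\langle f\rangle\le\max\{f(x,y):x\in U,\ y\in\Gamma(x)\}.$$

*Proof.* Fix $\eta>0$. The nearest points of $U$ lie in a compact subset of the support. Hence $w:=\inf_{x\in U}\mu(B(x,\delta(x)+\eta))>0$, and
$$w\,e^{-(\delta+\eta)^2/2\sigma^2}\le(2\pi\sigma^2)^{D/2}p\le e^{-\delta^2/2\sigma^2}.\tag{9}$$
The upper bound holds on all of $\mathbb R^D$. This proves the first claim.

If $|y-x|\ge\delta+2\eta$, then $|y-x|^2-(\delta+\eta)^2\ge\eta|y-x|$. By (9), the contribution of such $y$ to $\langle1+|f|\rangle$ tends to zero uniformly on $U$. The pairs $(x,y)\in U\times K$ with $|y-x|\le\delta(x)+2\eta$ form compact sets, which decrease to the graph of $\Gamma$ as $\eta\downarrow0$. The second claim follows. $\square$

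The second lemma joins $h_0$ to an arbitrary field $g$ and restores exactness.

**Lemma 2.** *Let $g,n$ be smooth vector fields, where $n$ has a complete flow $\Phi_t$. Let $\chi$ be a smooth function and let $T>0$. Define*
$$\rho_t=\det(\nabla\Phi_t)\,\frac{p\circ\Phi_t}{p},\qquad v_t=(\nabla\Phi_t)^{-1}\,(g-h_0)\circ\Phi_t,$$
$$a=\sigma^{-2}\int_0^T\rho_t\;\mathcal E[g]\circ\Phi_t\,dt,\qquad \Omega=\int_0^T\rho_t\,(nv_t^\top-v_tn^\top)\,dt .$$
*Then the following denoiser is exact:*
$$h=(1-\chi)h_0+\chi\,(g+an-\rho_Tv_T)+\Omega\nabla\chi.\tag{10}$$

*Proof.* The field $J_t=p\rho_tv_t$ is the Piola transform of $J_0=p(g-h_0)$ under $\Phi_t$. Therefore
$$\nabla\cdot J_t=\det(\nabla\Phi_t)\,(\nabla\cdot J_0)\circ\Phi_t=\sigma^{-2}p\rho_t\,\mathcal E[g]\circ\Phi_t .$$
We take divergences of matrices row by row. The group property of the flow gives
$$\partial_tJ_t=(n\cdot\nabla)J_t-(J_t\cdot\nabla)n+J_t\,\nabla\cdot n=\nabla\cdot(J_tn^\top-nJ_t^\top)+n\,\nabla\cdot J_t .$$
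Integrating over $[0,T]$ yields $\nabla\cdot(p\Omega)=J_0-J_T+pan$. Hence $p(h-h_0)=\nabla\cdot(\chi p\Omega)$. This field is divergence-free because $\Omega$ is antisymmetric. $\square$

**Proof of (a).** If $K$ is convex, its nearest-point projection $P$ is continuous. Lemma 1 gives $\sigma^2\|\nabla h_0\|\le\langle|y-P(x)|^2\rangle\to0$ uniformly on balls.

If $K$ is closed and not convex, some point $x_0$ has two distinct nearest points (Motzkin, 1935). Their midpoint $\bar y$ is not in $K$. The functions $\Psi_\sigma=\sigma^2\log p+|x|^2/2$ are convex and have gradient $h_0$. By lemma 1, they converge locally uniformly to
$$\Psi(x)=\max_{y\in K}\,(x\cdot y-|y|^2/2),$$
and $\bar y$ is a subgradient of $\Psi$ at $x_0$. Hence the minimizers $x_\sigma$ of $\Psi_\sigma(x)-\bar y\cdot x+|x-x_0|^2/2$ converge to $x_0$. They satisfy $h_0(x_\sigma)=\bar y+x_0-x_\sigma\to\bar y$. At these points,
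$$D\sigma^2\|\nabla h_0\|\ge\langle|y-h_0|^2\rangle\ge\delta(h_0)^2\to\delta(\bar y)^2>0.\qquad\square$$

**Proof of (b).** Fix $B$ and $\alpha>0$. Let $B'$ be a ball containing $B$ in its interior, and put $U=\{x\in B':\delta\ge\alpha\}$. Choose a smooth $\chi$ with values in $[0,1]$, supported in the interior of $U$ and equal to $1$ on $\{x\in B:\delta\ge2\alpha\}$.

*Step 1: approximate solutions of (4).* For each $\eta>0$, there is a smooth, compactly supported field $g_\eta$ such that
$$|(g_\eta(x)-y)\cdot(y-x)|\le\eta\qquad(x\in U,\ y\in\Gamma(x)).\tag{11}$$
Indeed, by (5), equation (4) has a solution at each point of $U$. Since $\Gamma$ is locally bounded and has a closed graph, this constant vector satisfies (11) in a neighborhood of the point. The inequality is convex in $g_\eta(x)$, so a partition of unity combines these local choices.

*Step 2: a flow along which $p$ decays.* Put $n(x)=x-g_{\alpha^2/2}(x)$. Its flow is complete. For $x\in U$ and $y\in\Gamma(x)$,
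$$n\cdot(y-x)\le-\delta^2+\alpha^2/2\le-\alpha^2/2 .$$
By lemma 1, $n\cdot m\le-\alpha^2/4$ on $U$ for small $\sigma$. Choose $T>0$ such that $\Phi_t(\operatorname{supp}\chi)\subset U$ for $0\le t\le T$. For these $t$, we have on $\operatorname{supp}\chi$
$$\rho_t\le Ce^{-\alpha^2t/4\sigma^2},\qquad|\nabla\rho_t|\le C\sigma^{-2}\rho_t.\tag{12}$$
The objects $n,\chi,T$ do not depend on $\eta$. Below, $C$ is independent of $\eta$ and $\sigma$, and $C_\eta$ is independent of $\sigma$.

*Step 3: the estimate.* Apply lemma 2 with $g=g_\eta$. For $f=(g-y)\cdot(y-x)$, lemma 1 and (11) give $\langle f^2\rangle\le2\eta^2$ on $U$ when $\sigma$ is small. By (1) and (3), we then have on $U$
$$|\mathcal E[g]|\le2\eta,\qquad|\nabla\mathcal E[g]|\le C\eta\sigma^{-2}+C_\eta .$$
On $\operatorname{supp}\chi$, we also have $|v_t|\le C_\eta$ and $\|\nabla v_t\|\le C_\eta\sigma^{-2}$. Since $\int_0^T\rho_t\,dt\le C\sigma^2$, it follows from (12) that
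$$|a|\le C\eta,\qquad|\nabla a|\le C\eta\sigma^{-2}+C_\eta,\qquad\|\Omega\|+\|\nabla\Omega\|\le C_\eta .$$
The field $\rho_Tv_T$ and its derivative tend to zero exponentially fast. Differentiating (10) gives, on $B$,
$$\sigma^2\|\nabla h\|\le(1-\chi)Q+C\eta+C_\eta\sigma^2 .$$
Lemma 1 on $\{x\in B:\delta\le2\alpha\}$ now yields $\limsup_{\sigma\to0}\sigma^2L_B\le4\alpha^2+C\eta$. Let $\eta\to0$ and then $\alpha\to0$. $\square$

**Proof of (c).** After a translation, $0\notin K$ and $0\in V:=\operatorname{aff}\Gamma$, where $\Gamma=\Gamma(0)$. Thus $V$ is a linear subspace. Put $R=\delta(0)$ and $B=B(0,R+1)$, and choose an affine basis $y_0,\dots,y_k\in\Gamma$ of $V$.

*Step 1: the data law.* Let $\mu_\Gamma$ be a probability measure with support $\Gamma$ and an atom at $y_0$. Let $(z_i)$ be a countable dense subset of $K\setminus\Gamma$, and put $\Delta_i=|z_i|^2-R^2>0$. Add to $\mu_\Gamma$ an atom of mass $2^{-i}e^{-1/\Delta_i}$ at each $z_i$, and normalize. The resulting law $\mu$ has support $K$.

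At $x=\sigma^2\xi$, with $\xi$ fixed, the posterior is proportional to
$$\exp\big(\xi\cdot y-(|y|^2-R^2)/2\sigma^2\big)\,\mu(dy).$$
We have $1/\Delta_i+\Delta_i/4\sigma^2\ge1/\sigma$, and $(1+|z_i|^2)e^{\xi\cdot z_i-\Delta_i/4}$ is bounded in $i$. So the $z_i$ contribute $O(e^{-1/\sigma})$ to the posterior mass and to its first two moments.

Let $M(\xi)\in V$ be the mean of the probability measure proportional to $e^{\xi\cdot y}\mu_\Gamma(dy)$. Since $\Gamma$ lies on a sphere centered at $0$, we have $M(ty_j)\to y_j$ as $t\to\infty$. Fix $t$ so large that the $M(ty_j)$ form an affine basis of $V$. At $x_j=\sigma^2ty_j$,
$$m(x_j)=M(ty_j)-x_j+O(e^{-1/\sigma}),\qquad Q(x_j)=R^2+O(\sigma^2).$$
The vectors $M(ty_j)-x_j$ lie in $V$ and converge to an affine basis. Hence there are bounded coefficients $\lambda_j(\sigma)$ with
$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\,m(x_j)=O(e^{-1/\sigma}).\tag{13}$$

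*Step 2: a crude bound on $h$.* Let $h$ be exact, with $L=\sup_B\|\nabla h\|$. We may assume $L\le\sigma^{-2}$. By (3), $|h(0)\cdot m|\le C(1+L)$ on $B$.

For every unit vector $u$, we have
$$\int_0^1p(y_0+su)\,ds\le(2\pi\sigma^2)^{-(D-1)/2},$$
whereas the atom gives $p(y_0)\ge c\sigma^{-D}$. For small $\sigma$, this segment must therefore contain a point where $|u\cdot\nabla\log p|\ge1$, that is, $|u\cdot m|\ge\sigma^2$. Taking $u$ parallel to $h(0)$ yields $|h(0)|\le C\sigma^{-4}$.

*Step 3: conclusion.* Since $|x_j|=O(\sigma^2)$, equation (3) at $x_j$ gives
$$h(0)\cdot m(x_j)=R^2+O\big(\sigma^2(1+L)\big).$$
Multiply by $\lambda_j$, sum over $j$, and use (13):
$$R^2\le C\sigma^2(1+L)+C\sigma^{-4}e^{-1/\sigma}.$$
Thus $L\ge c\sigma^{-2}$ for small $\sigma$. $\square$

## B Proof of theorem 2

In this section, constants depend only on $\beta,C_0,d$ and, for part (b), on $\kappa$. We first record two properties of the law (6).

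**Lemma 3.** *Let $b(y)=-\beta\operatorname{sign}\log|y|$ and $k=d+\beta+1$. Then*
$$\langle y\cdot(y-x)\rangle=\sigma^2\langle b\rangle,\qquad x\cdot m=\sigma^2\langle b\rangle-Q,\tag{14}$$
$$\mu(B(y,\lambda\sigma))\le C\lambda^k\mu(B(y,\sigma))\qquad(y\in K,\ \lambda\ge1,\ 0<\sigma\le1).\tag{15}$$

*Proof.* Let $f(y)=\gamma_\sigma(x-y)$. Integration by parts in $\log G$ gives $\int y\cdot\nabla f\,d\mu=-\int bf\,d\mu$. This is the first identity in (14). Subtracting $Q$ gives the second.

For (15), write $y=t\omega$ with $t\ge0$ and $\omega\in S$, and put $\bar t=t+\sigma$. The triangle inequality gives
$$\{|GX-y|\le\lambda\sigma\}\subset\{|G-t|\le\lambda\sigma,\ |X-\omega|\le4\lambda\sigma/\bar t\},$$
$$\{|GX-y|\le\sigma\}\supset\{\sigma/4\le G-t\le\sigma/2,\ |X-\omega|\le\sigma/2\bar t\}.$$
By (7), the ratio of the two angular probabilities is at most $C_0(8\lambda)^d$.

The density of $G$ is $\phi(s)/s$, where $\phi(s)=\frac\beta2\min(s^\beta,s^{-\beta})$. So the second radial probability is at least $c\sigma\phi(\bar t)/\bar t$. If $\lambda\sigma\le t/2$, the first is at most $C\lambda\sigma\phi(\bar t)/\bar t$. Otherwise $\sigma\le\bar t\le3\lambda\sigma\le3\lambda$, and the first is at most
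$$\mathbb P(G\le3\lambda\sigma)\le\min\big(1,(3\lambda\sigma)^\beta\big)\le C\lambda^\beta\phi(\bar t)\le C\lambda^{\beta+1}\sigma\phi(\bar t)/\bar t .$$
The independence of $G$ and $X$ now gives (15). $\square$

We measure lengths in units of $\sigma$, so that $\sigma=1$ from now on. This preserves the cone $K$, the Jacobians of denoisers, the bound $|b|\le\beta$, and relations (8), (14) and (15). Note that $\delta(tx)=t\delta(x)$ for $t>0$, and that $\delta(x)\le|x|$.

**Lemma 4.** *We have $Q\le C(1+\delta^2)$ everywhere. If $S$ is smooth, then $\|\nabla h_0(x)\|\le C$ whenever $\delta(x)\le\kappa|x|/8$.*

*Proof.* Let $y_0\in\Gamma(x)$. Summing (15) over shells gives
$$\int e^{-|y-y_0|^2/32}\mu(dy)\le C\mu(B(y_0,1)).\tag{16}$$
The normalizing integral $\int e^{-|y-x|^2/2}\mu(dy)$ is at least $e^{-(\delta+1)^2/2}\mu(B(y_0,1))$. If $|y-x|\ge2(\delta+1)$, then $|y-y_0|\le2|y-x|$, and so
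$$|y-x|^2e^{-|y-x|^2/2}\le Ce^{-(\delta+1)^2}e^{-|y-y_0|^2/32}.$$
With (16), this gives $Q\le4(\delta+1)^2+C$.

Now let $S$ be smooth and $\delta\le\kappa|x|/8$. The first claim covers $x=0$. Otherwise $|y_0|\ge|x|/2>0$, and $x-y_0$ is normal to $K$ at $y_0$. By (8) and scaling, for all $y\in K$,
$$|(x-y_0)\cdot(y-y_0)|\le\frac{\delta\,|y-y_0|^2}{\kappa|y_0|}\le\tfrac14|y-y_0|^2 .$$
Hence $|y-x|^2-\delta^2$ lies between $\frac12|y-y_0|^2$ and $\frac32|y-y_0|^2$. By (1) and (16),
$$\|\nabla h_0\|\le\langle|y-y_0|^2\rangle\le\frac{\int|y-y_0|^2e^{-|y-y_0|^2/4}\mu(dy)}{e^{-3/4}\mu(B(y_0,1))}\le C.\qquad\square$$

By lemma 4 and (1), we have everywhere
$$|m|+|\nabla\langle b\rangle|\le C(1+\delta),\qquad\|\nabla m\|\le C(1+\delta^2).\tag{17}$$

*Step 1: the cutoff.* As a smooth substitute for $\delta^2$, we use
$$F(x)=\log p(x)-\log p(ex)=\int_0^1\big(Q-\langle b\rangle\big)(e^tx)\,dt,$$
where the second equality follows from (14). By lemma 4 and (17), there is a constant $M\ge1$ such that
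$$\delta^2-\beta\le F\le M(1+\delta^2),\qquad|\nabla F|\le C(1+\delta),\qquad\|\nabla^2F\|\le C(1+\delta^2).\tag{18}$$
Define
$$W(x)=M(3+2\beta)D+\begin{cases}(1+|x|^2)^{1/3}&\text{for part (a)},\\ \kappa^2(1+|x|^2)/512&\text{for part (b)}.\end{cases}$$
In both cases, $|\nabla W|\le2\sqrt W$ and $\|\nabla^2W\|\le2$. Let $\chi=\psi(F/W)$, where $\psi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

The set $\{F\ge W\}$ contains $\operatorname{supp}\chi$. On this set, (18) gives
$$\delta^2\ge2(D+\beta),\qquad\delta^2\ge cW.\tag{19}$$
On $\{F\le2W\}$, it gives $\delta^2\le2W+\beta$. Thus $\delta^2$, $F$ and $W$ are comparable wherever $W\le F\le2W$. The chain rule yields, on $\{F\ge W\}$,
$$|\nabla\chi|\le C/\delta,\qquad\|\nabla^2\chi\|\le C.\tag{20}$$

*Step 2: the denoiser.* Apply lemma 2 with $g=0$, $n(x)=x$ and $T=1$. By (14), $\mathcal E[0]=-\langle b\rangle$. Writing $m_t(x)=e^{-t}m(e^tx)$, we obtain the exact denoiser
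$$h=(1-\chi)h_0+\chi\,\big(ax+\rho_1(x+m_1)\big)+\Omega\nabla\chi,\tag{21}$$
where
$$\rho_t=e^{Dt}\frac{p(e^tx)}{p(x)},\qquad a=-\int_0^1\rho_t\,\langle b\rangle(e^tx)\,dt,\qquad\Omega=\int_0^1\rho_t\,(m_tx^\top-xm_t^\top)\,dt .$$

*Step 3: estimates on $\{F\ge W\}$.* By (14) and (19),
$$\partial_t\log\rho_t\le D+\beta-\delta^2\le-\delta^2/2\qquad(0\le t\le1).$$
Together with (17), this gives $\rho_t\le e^{-t\delta^2/2}$ and $|\nabla\rho_t|\le C\delta\rho_t$. In particular, $\int_0^1\rho_t\,dt\le2/\delta^2$. Using (17) again, we get, for every unit vector $u$,
$$|a|\le C/\delta^2,\qquad|\nabla a|\le C/\delta,\qquad\|\Omega\|\le C|x|/\delta,\qquad\|\partial_u\Omega\|\le C|x| .$$
Since $1\le\delta\le|x|$, the fields $h_0$, $ax$ and $\rho_1(x+m_1)$ have norm at most $C|x|$. The last two have derivatives of norm at most $C|x|/\delta$.

We now differentiate (21) and use (20). On $\{F\ge W\}$, every term except $(1-\chi)\nabla h_0$ is at most $C|x|/\delta$. Outside this set, these terms vanish. By (19), it follows that everywhere
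$$\|\nabla h\|\le\|\nabla h_0\|\,\mathbf 1_{\{F\le2W\}}+C|x|/\sqrt W.\tag{22}$$

*Step 4: conclusion.* For (a), lemma 4 gives $\|\nabla h_0\|\le Q\le CW\le C(D+|x|^{2/3})$ on $\{F\le2W\}$. Moreover, $|x|/\sqrt W\le|x|^{2/3}$. So (22) is the required bound.

For (b), we have $|x|/\sqrt W\le\sqrt{512}/\kappa$. On $\{F\le2W\}$, we have $\delta^2\le CD+\kappa^2|x|^2/256$. Hence either $\delta^2\le2CD$ or $\delta\le\kappa|x|/8$. In both cases, lemma 4 bounds $\|\nabla h_0\|$ by a constant times $D$.

The remaining claims follow from the same estimates. They give $|h|\le C(1+|x|)$, and (19) shows that $h=h_0$ where $\delta^2\le2D$. Also
$$|h-h_0|\le C|x|\,\mathbf 1_{\{F\ge W\}}\le C\delta^3 .$$
Under $p$, the distance $\delta$ is at most the norm of the added Gaussian noise, so $h-h_0\in L^2(p)$. Finally, in the original units, formula (21) is smooth in $(x,\sigma)$. $\square$

**Proof of remark 1.** Let the Gaussians have covariances $\Sigma_i$ of rank $d\ge1$. Integration by parts gives (14), with $b=d-y^\top\Sigma_i^{+}y$ on the $i$-th component. If several components share a subspace, $b$ is the corresponding posterior average. By lemma 1, $\langle b^2\rangle$ is bounded on balls, uniformly in $\sigma$. For $y\in K$ in a fixed ball, $\mu(B(y,\sigma))\ge c\sigma^d$ and $\mu(B(y,\lambda\sigma))\le C(\lambda\sigma)^d$, so (15) holds there.

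The estimate of $\nabla h(x)$ above uses lemma 4 and the bound $\langle b^2\rangle\le\beta^2$ only on the segment from $x$ to $ex$. It therefore holds on any fixed ball, with constants depending on that ball. If the subspaces meet pairwise only at $0$, then $S$ is a disjoint union of spheres and part (b) applies. $\square$

## C Proof of theorem 3

**Proof of (a).** The upper bound is theorem 2(a). For the lower bound, let $h$ be exact and put $\Lambda=1+\sup_B\|\nabla h\|$. By (3) and (14),
$$h\cdot m+\sigma^2\nabla\cdot h=\sigma^2\langle b\rangle,\qquad\text{equivalently}\qquad\nabla\cdot(ph)=\gamma_\sigma*(b\mu).\tag{23}$$
We use polar coordinates $(t,\varphi)$, and we assume throughout that $\sigma$ is small. By (15) with $\lambda=7/\sigma$, we have $\mu(B(y,\sigma))\ge c\sigma^k$ for $y\in K\cap B$. Hence, on $B$,
$$c\sigma^ke^{-(\delta+\sigma)^2/2\sigma^2}\le2\pi\sigma^2p\le e^{-\delta^2/2\sigma^2}.\tag{24}$$

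*Step 1: the radial component in a gap.* Let $\theta=3^{-j}\ge\sigma^{2/3}/3$ with $j\ge1$. The interval $(\theta,2\theta)$ is a gap of the Cantor set. Fix $t\in[1,2]$, and let $x$ minimize $p$ on the arc $\theta\le\varphi\le2\theta$ of radius $t$.

We have $\delta=0$ at the ends of this arc, and $\delta\ge\theta/3$ at its midpoint. Also $\theta^2/\sigma^2\ge\sigma^{-2/3}/9$, which dominates $\log(1/\sigma)$. So (24) shows that $x$ is an interior point of the arc and that $\delta(x)\ge\theta/4$.

Consequently, $m(x)$ is parallel to $x$. By (14), $x\cdot m\le\beta\sigma^2-\theta^2/16\le-\theta^2/20$. Inserting $m=(x\cdot m)x/|x|^2$ into (23), and using $\sigma^2\le27\theta^3$, we get
$$|h(x)\cdot x|\le C\Lambda\sigma^2/\theta^2\le C\Lambda\theta.\tag{25}$$

*Step 2: the radial component in a sector.* Apply (25) with $t=1$, once for $\theta=1/3$ and once for $\theta=1/9$. This bounds $h(x)\cdot x$ at two unit vectors whose angle lies between $1/9$ and $5/9$. Since $h$ is $\Lambda$-Lipschitz on $B$, it follows that $|h|\le C\Lambda$ on $B$.

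From now on, fix $\theta=3^{-j}\in(\sigma^{2/3}/3,\sigma^{2/3}]$, and let
$$\Sigma=\{1\le t\le2,\ 3\theta/2\le\varphi\le7\theta/2\}.$$
Every point of $\Sigma$ is within distance $C\theta$ of a point satisfying (25). The function $h\cdot x$ is $C\Lambda$-Lipschitz on $B$. Therefore
$$|h\cdot x|\le C\Lambda\theta\qquad\text{on }\Sigma.\tag{26}$$

*Step 3: conservation of mass.* The rays of $K$ that meet $\Sigma$ are those with $\varphi\in[2\theta,3\theta]$. We call them the bundle. Its mass is $w=2^{-j}\ge\theta$. All other rays of $K$ are at distance at least $c\theta$ from $\Sigma$.

Fix a non-zero function $\zeta\in C_c^\infty(1,2)$ with $\zeta\ge0$. Let $\tau$ be a smooth function with values in $[0,1]$, supported in $[3\theta/2,7\theta/2]$, equal to $1$ on $[7\theta/4,13\theta/4]$, and satisfying $|\tau'|\le C/\theta$. Testing (23) against $f=\zeta(t)\tau(\varphi)$ gives
$$-\int p\,h\cdot\nabla f\,dx=\int b\,(\gamma_\sigma*f)\,d\mu.\tag{27}$$
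Below, $\varepsilon_\sigma$ denotes quantities that are independent of $h$ and smaller than every power of $\sigma$.

On the right side of (27), the rays outside the bundle contribute $\varepsilon_\sigma$, because $\theta/\sigma\ge\sigma^{-1/3}/3$. On the bundle, $f(y)=\zeta(|y|)$ and $|\gamma_\sigma*f-f|\le C\sigma/\theta\to0$. Since $b=-\beta$ for $|y|>1$, the right side equals
$$-w\big(\beta\,\mathbb E\,\zeta(G)+o(1)\big).$$

On the left side, the angular derivative of $f$ is supported where $\delta\ge c\theta$. By (24), it contributes at most $\Lambda\varepsilon_\sigma$. By (26), the radial derivative contributes at most
$$C\Lambda\theta\int_\Sigma p\,dx\le C\Lambda\theta\,(w+\varepsilon_\sigma).$$

Dividing (27) by $w\ge\theta$ gives $c\le C\Lambda\theta$. Hence $\Lambda\ge c'\sigma^{-2/3}$, which proves the lower bound. $\square$

**Proof of (b).** Choose $\alpha>0$ such that $\{\delta\le3\alpha\}$ retracts onto $K$, and put $\lambda=e^{-2\alpha^2/\sigma^2}$. By lemma 1 and the upper bound in (9), for small $\sigma$,
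$$\{\delta\le\alpha\}\subset\{p>\lambda\}\subset\{p\ge\lambda\}\subset\{\delta\le3\alpha\}.$$

Suppose that $p$ has no critical point in $\{p\le\lambda\}$. Move each point $x$ of this set along $\nabla\log p/|\nabla\log p|^2$ for the time $\log(\lambda/p(x))$. The trajectories exist because the positive superlevel sets of $p$ are compact. This defines a retraction of $\mathbb R^D$ onto $\{p\ge\lambda\}$, and hence a retraction onto $K$. A retract of $\mathbb R^D$ is contractible, which is a contradiction.

So there is a point $x$ with $m(x)=0$ and $\delta(x)>\alpha$. Since $x=h_0(x)$, it lies in the convex hull of $K$, and thus in $B$. For every exact $h$, equation (3) gives
$$\sigma^2\,\nabla\cdot h(x)=Q(x)\ge\alpha^2 .$$
Therefore $L_B(\sigma)\ge\alpha^2/(D\sigma^2)$. $\square$
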